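\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{Learning Mixtures of Multinomial Logits on All Slates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by markets whose customers fall into $K$ latent types, each choosing according to its own multinomial logit model, we study how many observed choices are needed to predict the choice distribution on every slate (subset) of $n$ items within total variation distance $\e$. The learner picks the slates and never sees the types. We make no separation, incoherence or genericity assumption.
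\begin{enumerate}
\item We prove that no algorithm succeeds with $\poly(n,K,1/\e)$ observations. Already when $K$ and $1/\e$ are fixed polynomials in $n$, every adaptive algorithm needs $n^{\Omega(\log n)}$ observations.
\item For a constant number of types, we show that polynomially many observations suffice: a nonadaptive algorithm needs $(Kn)^{\co(K)}/\e^2$ of them.
\item For an arbitrary and unknown number of types, we give an algorithm using $\poly(K)\,n^{\co(\log(n/\e))}$ observations. The sample complexity for $K=1/\e=n^{c}$, with any constant $c\ge8$, is therefore $n^{\Theta(\log n)}$. The best previous bound we know of is $2^{\widetilde\co(\sqrt n)}$.
\item The same algorithm learns every random utility model, at a cost polynomial in $n$, $1/\e$, and an approximate dimension of the model. In particular, the bound in item 3 holds for mixtures of arbitrary independent-utility models.
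\end{enumerate}
\end{abstract}

\section{Introduction}
\label{s:intro}
In the problem of learning a discrete choice model, a seller with $n$ items faces a sequence of customers. Each customer is shown a subset of the items, called a slate, and picks one item from it. In a multinomial logit model, every item has a positive weight and is picked with probability proportional to that weight. A single logit cannot describe a population with different tastes. The standard remedy is a mixture of logits, in which each customer belongs to one of $K$ types and each type has its own weights. As $K$ grows, such mixtures approximate every random utility model \cite{MT00}. The seller observes the chosen item but not the type, and cannot question the same customer twice.

We measure the seller's error by the largest total variation distance, over all slates, between the predicted and the true choice distribution. This is the natural guarantee when the estimate is to be used for optimization: error $\e$ yields a $2\e$-optimal assortment for every vector of revenues in $[0,1]^n$ and every family of feasible slates. For a single logit, a number of observations nearly linear in $n$ is enough \cite{C26}. Much less is known for mixtures. Chierichetti, Kumar and Tomkins \cite{CKT18} reconstruct a uniform mixture of two logits from its exact choice probabilities on slates of size at most three, and Tang \cite{T20} studies two logits with unequal mixing weights. For larger $K$, Oh and Shah \cite{OS14} obtain polynomial bounds under nondegeneracy conditions, using several comparisons from each customer. Without such conditions, the best upper bound we are aware of is $2^{\widetilde\co(\sqrt n)}$ for inverse polynomial error. It follows from the fact that every random utility model is approximately determined by its slates of size $\widetilde\co(\sqrt n)$ \cite{C24}.

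In this paper we determine, up to a constant factor in the exponent, how many observations are needed to learn a mixture of polynomially many logits with inverse polynomial error. The weights of the items and the probabilities of the types are arbitrary. The goal is prediction, so the parameters of the mixture need not be identifiable.

We begin with a lower bound. For $K$ and $1/\e$ polynomial in $n$, we show that $n^{\Omega(\log n)}$ observations are necessary, even to decide whether all choices are uniformly distributed. The proof hides an interaction among logarithmically many items, as in the statistical query lower bounds for mixtures of product distributions \cite{CM19}. The usual device, a hidden parity, does not apply directly to logits: varying the weight of an item across types changes the law of its utility, and this can expose the item. We construct instead a random perturbation of the weights whose interactions of orders $4,\dots,r-1$ cancel exactly, while the interaction of order $r$ has size $2^{-\co(r)}$. Polynomially many additional types then mask the orders up to three.

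Next, we show that the obstruction disappears when $K$ is constant. A mixture of $K$ logits is determined by its slates of size at most $4K$, and errors on these slates are amplified by at most $(4Kn)^{2K}$, however different the weights may be.

Our last result matches the lower bound. We give an algorithm that needs no knowledge of $K$ and uses $\poly(K)\,n^{\co(\log(n/\e))}$ observations. It keeps a list of slates and repeatedly adds to it a slate on which the data are inconclusive, together with its prefixes. An item beats the union of two sets exactly when it beats each of them. Offering unions of listed slates therefore reveals the Gram matrix of the corresponding events, although no customer is seen twice. We show that every addition contributes a new direction to this Gram matrix, so that the number of additions is bounded by an approximate dimension of the model. All our bounds concern the number of observations. We make no claim of computational efficiency.

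\section{Further related works}
\label{s:related}
Mixtures of a few deterministic rankings are a limiting case of mixtures of logits. Farias, Jagabathula and Shah \cite{FJS10} study them under signature conditions. Susan, Golrezaei, Emamjomeh-Zadeh and Kempe \cite{SGEK22} ask whether nonparametric choice models can be actively learned from polynomially many observations, and give a polynomial algorithm when the frequent rankings are drawn at random. De, O'Donnell and Servedio \cite{DOS18} learn mixtures of $K$ noisy rankings in time $n^{\co(\log K)}$ when whole rankings are observed. Exact reconstruction of a general random utility model takes exponentially many queries \cite{CKT18b}, and the lower bound of \cite{C24} shows that small slates are insufficient for approximate reconstruction. Our lower bounds allow both inverse polynomial error and slates of every size. Uniform error under noisy queries has also been studied for multivariate distribution functions \cite{CLM26} and for sparse Boolean polynomials \cite{DMVV26}.

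Our analysis borrows three ideas. Certifying an approximation of a conjunction one variable at a time, through squared residuals, is in the spirit of the proofs that limited independence fools DNF formulas \cite{B09,R09}. The determinant argument in Lemma~\ref{lem:volume} is a regularized form of the analysis of greedy reduced bases by DeVore, Petrova and Wojtaszczyk \cite{DPW13}. Lemma~\ref{lem:dim} combines truncated inclusion-exclusion for product distributions \cite{EGLNV98} with piecewise polynomial approximation, which Feldman and Kothari \cite{FK15} use for disjunctions under symmetric distributions. We prove all the statements we need.

\section{Preliminaries and definitions}
\label{s:prelim}
Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A \emph{slate} is a nonempty set $S\subseteq[n]$. A \emph{random utility model} (RUM) $\mu$ is given by a random vector $(U_1,\dots,U_n)$ with almost surely distinct entries. We write $\mu(i\mid S)$ for the probability that $i$ has the largest utility in $S$. A RUM is an \emph{independent-utility model} if the $U_j$ are independent and have no atoms. The \emph{logit} with weights $w_1,\dots,w_n>0$ is the special case in which the variables $U_j-\ln w_j$ are i.i.d.\ standard Gumbel. A mixture of $K$ logits with probabilities $p_1,\dots,p_K\ge0$ satisfies
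\[
 \mu(i\mid S)=\sum_{k=1}^K p_k\frac{w_{k,i}}{w_k(S)}
 \qquad\text{where}\qquad w_k(S)=\sum_{j\in S}w_{k,j}~.
\]
The learner interacts with an unknown $\mu$ as follows. In each round $t=1,2,\dots$
\begin{enumerate}
\item the learner offers a slate $S_t$, chosen using past observations and internal randomness;
\item a customer is drawn from $\mu$, independently of the past;
\item the learner observes the item that this customer chooses from $S_t$, and nothing else.
\end{enumerate}
At the end, the learner outputs a distribution $\widehat\mu(\cdot\mid S)$ for each slate $S$. Its error is
\[
 \dist(\widehat\mu,\mu)=\max_S\tv_S(\widehat\mu,\mu)
 \qquad\text{where}\qquad
 \tv_S(\widehat\mu,\mu)=\frac12\sum_{i\in S}\big|\widehat\mu(i\mid S)-\mu(i\mid S)\big|~.
\]
For $\e\in(0,1)$, an algorithm \emph{$\e$-learns} a class in $T$ rounds if, for each $\mu$ in the class, it uses at most $T$ rounds and has error at most $\e$ with probability at least $2/3$. We denote by $T^\star(n,K,\e)$ the least such $T$ for the class of mixtures of $K$ logits.

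\section{Lower bounds}
\label{s:lower}
In this section we show that mixtures of logits cannot be learned from polynomially many observations. The proof of the main lower bound is given in Appendix~\ref{s:lb}.

\begin{theorem}
\label{th:lower}
There is an absolute constant $C\ge2$ such that, for all integers $r\ge4$ and $n\ge7r$, all $K\ge C^rn^4$ and all $\e\le C^{-r}n^{-3}$,
\[
 T^\star(n,K,\e)\ge\Big(\frac{n}{81r}\Big)^r~.
\]
\end{theorem}
For $r=\lceil\ln n\rceil$, both $K$ and $1/\e$ can be taken polynomial in $n$, and the bound is $n^{\Omega(\log n)}$. We use the following standard testing argument.

\begin{lemma}
\label{lem:test}
Suppose a class contains a model $\mu_0$ and a finite family of models $\mu_H$, each with $\dist(\mu_H,\mu_0)>2\e$. Suppose also that $\E_H\big[\tv_S(\mu_H,\mu_0)\big]\le\eta$ for every slate $S$, where $H$ is uniformly distributed. Then $\e$-learning the class takes at least $1/(3\eta)$ rounds.
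\end{lemma}
\begin{proof}
Run a $T$-round learner on $\mu_0$ and on $\mu_H$ with the same internal randomness, coupling the choices optimally for as long as the two runs agree. The runs differ with probability at most $\E_0\sum_{t}\tv_{S_t}(\mu_H,\mu_0)$, where $\E_0$ refers to the run on $\mu_0$. The average of this quantity over $H$ is at most $T\eta$. The event $\dist(\widehat\mu,\mu_0)\le\e$ has probability at least $2/3$ under $\mu_0$ and at most $1/3$ under each $\mu_H$. Hence $T\eta\ge1/3$.
\end{proof}

If the types may be arbitrary independent-utility models, a hidden parity is enough. This gives a lower bound that also applies to constant $K$ and $\e$, and its proof shows the plan followed in the appendix.

\begin{theorem}
\label{th:parity}
Let $1\le r<n$ and $\e<2^{-r-1}/(r+1)$. Then $\e$-learning mixtures of $2^{r-1}$ independent-utility models takes at least $\frac13\binom nr$ rounds.
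\end{theorem}
\begin{proof}
Under $\mu_0$, let the utility vector be uniform on $[0,1]^n$. Let $\chi$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1]$. For $H\subseteq[n]$ of size $r$, let $\mu_H$ have density $1+\prod_{j\in H}\chi(u_j)$. This is a uniform mixture of $2^{r-1}$ product distributions.

Fix a slate $S$ of size $m$. The two models agree on $S$ if $H\not\subseteq S$, and by symmetry also if $H=S$. If $H\subsetneq S$, then each $i\in S\setminus H$ satisfies
\[
 \mu_H(i\mid S)-\mu_0(i\mid S)=\int_0^1u^{m-r-1}\min\{u,1-u\}^r\,\mathrm du~,
\]
and the items of $H$ share the opposite change equally. For $m=r+1$ the integral is $2^{-r}/(r+1)>2\e$. In general, $\tv_S(\mu_H,\mu_0)\le(m-r)\int_0^1u^{m-r-1}(1-u)^r\mathrm du=\binom mr^{-1}$. Since $\P(H\subseteq S)=\binom mr/\binom nr$, Lemma~\ref{lem:test} applies with $\eta=\binom nr^{-1}$.
\end{proof}

\section{Distribution-free bounds}
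\label{s:few}
In this section we prove a bound that depends on the mixture only through its number of types, and is polynomial when that number is constant. The algorithm offers every small slate equally often and outputs any mixture that fits the observed frequencies.

The analysis clears the denominators in the difference of two mixtures, which leaves a polynomial of low degree. The denominators can have wildly different sizes. We control them by keeping the favorite item of each type in all the slates that we compare.

\begin{theorem}
\label{th:few}
If two mixtures $\mu,\mu'$ of $K$ logits satisfy $|\mu(i\mid S)-\mu'(i\mid S)|\le\tau$ whenever $i\in S$ and $|S|\le4K$, then $\dist(\mu,\mu')\le(4Kn)^{2K}\tau$. Consequently, $T^\star(n,K,\e)\le(Kn)^{\co(K)}/\e^2$.
\end{theorem}
\begin{proof}
Let $w_1,\dots,w_{2K}$ be the weight vectors of the two mixtures. Fix any slate $S$ and any $i\in S$. Let $J\subseteq S$ consist of $i$ and, for each $k\le2K$, an item of $S$ of largest weight under $w_k$. Then $|J|\le2K+1$. For $Y\subseteq S\setminus J$ define
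\[
 h_k(Y)=\frac{w_k(J\cup Y)}{w_k(J)}\in\big[1,1+|Y|\big]~,
 \qquad
 P(Y)=\big(\mu(i\mid J\cup Y)-\mu'(i\mid J\cup Y)\big)\prod_{k=1}^{2K}h_k(Y)~.
\]
Each $h_k$ is affine in the indicator vector of $Y$, and the difference in parentheses is a linear combination of the functions $1/h_k$. Thus $P$ is a multilinear polynomial of degree at most $2K-1$ in that indicator vector.

If $|Y|\le2K-1$, then $|J\cup Y|\le4K$ and so $|P(Y)|\le(2K)^{2K}\tau$. The coefficient of the monomial indexed by such a $Y$ is $\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}P(Y')$, which is at most $(4K)^{2K}\tau$ in absolute value. There are at most $n^{2K-1}$ monomials. Since $h_k\ge1$,
\[
 \big|\mu(i\mid S)-\mu'(i\mid S)\big|\le\big|P(S\setminus J)\big|\le(4K)^{2K}n^{2K-1}\tau~.
\]
Summing over $i\in S$ proves the first claim.

For the second claim, let $\tau=\e(4Kn)^{-2K}$. There are at most $n^{4K}$ slates of size at most $4K$, and we offer each of them $\lceil2\tau^{-2}\ln(6n^{4K+1})\rceil$ times. By Hoeffding's inequality, with probability at least $2/3$ all observed frequencies are within $\tau/2$ of the true probabilities. In that case some mixture of $K$ logits fits all frequencies within $\tau/2$, and every such mixture has error at most $\e$.
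\end{proof}

\section{Distribution-dependent bounds}
\label{s:many}
In this section we give an algorithm that learns an arbitrary RUM $\mu$ at a cost governed by the geometry of $\mu$. For an item $i$ and a set of rivals $R\subseteq[n]\setminus\{i\}$, let
\[
 \phi_R=\Ind{U_i>U_j\text{ for all }j\in R}
 \qquad\text{and}\qquad
 f_\mu(R)=\E_\mu[\phi_R]=\mu\big(i\mid R\cup\{i\}\big)~.
\]
The item $i$ is left implicit. Note that $\phi_\varnothing=1$ and $\phi_R\phi_{R'}=\phi_{R\cup R'}$. We write $\|g\|_\mu^2=\E_\mu[g^2]$.

The \emph{approximate dimension} $d_\mu(\delta)$ is the least $d\ge1$ such that, for each item $i$, some linear space of square-integrable random variables has dimension at most $d$ and is within $\|\cdot\|_\mu$-distance $\delta$ of every $\phi_R$. These random variables may depend on the customer's latent type as well as on the utilities.

To separate the search from the estimation, we first consider an easier setting. Here an oracle, given a set $Q$ and a tolerance $\tau$, returns an arbitrary number $\widehat f(Q)$ within $\tau$ of $f_\mu(Q)$. Algorithm~\ref{alg:main} handles one item $i$ and works in phases. It keeps a list $\ca$ of sets of rivals. In each phase it queries all unions of two listed sets and at most one further item, and forms the set $\cc$ of all RUMs that are consistent with the answers. If two members of $\cc$ disagree noticeably on some $R$, then all prefixes of $R$ join the list. Otherwise the algorithm stops. It is not given $d_\mu$.

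\begin{algorithm}[t]
\caption{}\label{alg:main}
\SetKwInput{kwInit}{Initialization}
\KwIn{item $i\in[n]$, accuracy $\alpha\in(0,1)$.}
\kwInit{$\theta\gets(\alpha/(6n))^2$, $\delta\gets\theta/3$, $\ca\gets\{\varnothing\}$.}
\For{$k=1,2,\dots$}{
 set $\cq\gets\big\{A\cup A'\cup J: A,A'\in\ca,\ J\subseteq[n]\setminus\{i\},\ |J|\le1\big\}$ and $\tau\gets\delta^2/(2|\ca|)$\;
 for each $Q\in\cq$, obtain an estimate $\widehat f(Q)$ with tolerance $\tau$\;
 let $\cc$ be the set of all RUMs $\nu$ with $|f_\nu(Q)-\widehat f(Q)|\le\tau$ for all $Q\in\cq$\;
 \eIf{$f_\nu(R)-f_{\nu'}(R)>\alpha$ for some $R\subseteq[n]\setminus\{i\}$ and $\nu,\nu'\in\cc$}
 {pick one such $R$ and add its prefixes $R\cap[1],\dots,R\cap[n]$ to $\ca$\;}
 {\Return{$\cc$}\;}
}
\end{algorithm}

For the analysis, we measure how well a list explains a set $R$ by the regularized residual
\[
 \res(R,\ca)=\min_{c\in\mathbb R^{\ca}}\bigg(\Big\|\phi_R-\sum_{A\in\ca}c_A\phi_A\Big\|_\mu^2+\delta^2\|c\|_2^2\bigg)~.
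\]
This quantity refers to the true model only, and it cannot increase when $\ca$ grows. The next lemma shows that it nevertheless controls every consistent model, including those that put mass on rankings which never occur under $\mu$.

\begin{lemma}
\label{lem:chain}
Consider any phase and any $R\subseteq[n]\setminus\{i\}$. If $\res(R\cap[t],\ca)\le\theta$ for all $t\in[n]$, then $|f_\nu(R)-f_\mu(R)|\le\alpha/2$ for all $\nu\in\cc$.
\end{lemma}
\begin{proof}
Write $R=\{j_1<\dots<j_\ell\}$, where $\ell\le n-1$, and let $R_t=\{j_1,\dots,j_t\}$. Set $g_0=\phi_\varnothing$. For $t\ge1$, let $g_t$ be the linear combination attaining $\res(R_t,\ca)$. Then $\|g_t-\phi_{R_t}\|_\mu\le\sqrt\theta$. By the Cauchy--Schwarz inequality, the coefficients of $g_t$ have $\ell_1$-norm at most $B=\sqrt{|\ca|\theta}/\delta$. Both statements also hold for $t=0$, because $B\ge1$.

Consider the one-step errors
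\begin{equation}
\label{eq:step}
 e_t=g_t-\phi_{\{j_t\}}g_{t-1}=(g_t-\phi_{R_t})-\phi_{\{j_t\}}(g_{t-1}-\phi_{R_{t-1}})~.
\end{equation}
The second expression gives $\|e_t\|_\mu\le2\sqrt\theta$. The first expression and the rule $\phi_A\phi_{A'}=\phi_{A\cup A'}$ show that $e_t^2$ is a linear combination of the $\phi_Q$ with $Q\in\cq$, whose coefficients have $\ell_1$-norm at most $4B^2$. This is an identity between functions of the ranking, so it is valid under every RUM. Any $\nu\in\cc$ satisfies $|f_\nu-f_\mu|\le2\tau$ on $\cq$. Therefore
\[
 \|e_t\|_\nu^2\le4\theta+8\tau B^2=8\theta~.
\]
By \eqref{eq:step}, $|g_t-\phi_{R_t}|\le|e_t|+|g_{t-1}-\phi_{R_{t-1}}|$ pointwise. Summing over $t$ gives $\E_\nu|g_\ell-\phi_R|\le3(n-1)\sqrt\theta$. Moreover, $\ca\subseteq\cq$ implies $|\E_\nu[g_\ell]-\E_\mu[g_\ell]|\le2\tau B\le\sqrt\theta$, and we have $\E_\mu|g_\ell-\phi_R|\le\sqrt\theta$. These three bounds add up to at most $3n\sqrt\theta=\alpha/2$.
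\end{proof}

Thus every phase but the last adds a set with a large residual. We now bound how often this can happen.

\begin{lemma}
\label{lem:volume}
Let $d=d_\mu(\delta)$. There are no distinct sets $R_1,\dots,R_{2d}$ such that $\res\big(R_k,\{R_1,\dots,R_{k-1}\}\big)>3\delta$ for all $k\le2d$.
\end{lemma}
\begin{proof}
Suppose such sets exist, and let $G$ be the Gram matrix of $\phi_{R_1},\dots,\phi_{R_{2d}}$ under $\mu$. Then $G+\delta^2I$ is the Gram matrix of the vectors $(\phi_{R_k},\delta b_k)$, where $b_1,\dots,b_{2d}$ is the standard basis of $\mathbb R^{2d}$. The squared distance of the $k$-th vector from the span of the previous ones is $\delta^2+\res(R_k,\{R_1,\dots,R_{k-1}\})$. The determinant is the product of these squared distances, so
\[
 \det(G+\delta^2I)>(3\delta)^{2d}~.
\]
The $d$ largest eigenvalues of $G$ sum to at most $\operatorname{tr}G\le2d$. By the Eckart--Young theorem, the remaining $d$ eigenvalues sum to at most the total squared distance of the $\phi_{R_k}$ from any space of dimension at most $d$, and hence to at most $2d\delta^2$. Applying the AM--GM inequality to each of the two groups gives
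\[
 \det(G+\delta^2I)\le(2+\delta^2)^d(3\delta^2)^d\le(3\delta)^{2d}~,
\]
a contradiction.
\end{proof}

\begin{theorem}
\label{th:oracle}
If Algorithm~\ref{alg:main} is run with an oracle for a RUM $\mu$, then it stops within $2d_\mu(\delta)$ phases. The returned set $\cc$ contains $\mu$, and $|f_\nu(R)-f_\mu(R)|\le\alpha$ for all $\nu\in\cc$ and all $R\subseteq[n]\setminus\{i\}$.
\end{theorem}
\begin{proof}
We have $\mu\in\cc$ in every phase, so the statements about the output follow from the stopping rule. If phase $k$ is not the last, then Lemma~\ref{lem:chain} shows that some prefix $R_k$ of the selected set has $\res(R_k,\ca)>\theta=3\delta$. This prefix is not yet in $\ca$, since members of $\ca$ have residual at most $\delta^2$. The sets $R_1,\dots,R_{k-1}$ are already in $\ca$, so $\res(R_k,\{R_1,\dots,R_{k-1}\})>3\delta$. By Lemma~\ref{lem:volume}, there are fewer than $2d_\mu(\delta)$ such phases.
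\end{proof}

We now return to the actual feedback. Given $\e$ and a confidence parameter $\beta\in(0,1)$, the learner runs Algorithm~\ref{alg:main} for each item $i$ with $\alpha=\e/n$. In phase $k$, it computes $\widehat f(Q)$ as the frequency of $i$ in
\[
 \Big\lceil\frac1{2\tau^2}\ln\frac{4nk^2|\cq|}{\beta}\Big\rceil
\]
fresh offers of the slate $Q\cup\{i\}$. It outputs any RUM lying in all $n$ returned sets, or an arbitrary RUM if there is none.

\begin{theorem}
\label{th:upper}
Let $\mu$ be any RUM and let $d=d_\mu\big(\e^2/(108n^4)\big)$. With probability at least $1-\beta$, the learner has error at most $\e$ and stops within
\[
 \co\Big(\frac{d^5n^{22}}{\e^8}\ln\frac{dn}{\beta}\Big)
\]
rounds.
\end{theorem}
\begin{proof}
By Hoeffding's inequality, conditionally on the past, an estimate in phase $k$ exceeds its tolerance with probability at most $\beta/(2nk^2|\cq|)$. Since $\sum_k1/(2k^2)<1$, all estimates are within tolerance with probability at least $1-\beta$. On this event Theorem~\ref{th:oracle} applies to each item, with $\delta=\e^2/(108n^4)$. The returned sets all contain $\mu$, and every RUM in their intersection has error at most $n\alpha/2\le\e$.

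Each of the $n$ runs has at most $2d$ phases. In each phase $|\ca|\le2dn$, so $|\cq|\le4d^2n^3$ and $1/(2\tau^2)\le8d^2n^2/\delta^4$. The total number of rounds is $\co\big(d^5n^6\delta^{-4}\ln(dn/\beta)\big)$.
\end{proof}

It remains to bound the approximate dimension of a mixture. The following lemma is proven in Appendix~\ref{s:dim}.

\begin{lemma}
\label{lem:dim}
If $\mu$ is a mixture of $K$ independent-utility models, then $d_\mu(\delta)\le Kn^{\lceil13\ln(1/\delta)\rceil+6}$ for all $\delta\in(0,1)$.
\end{lemma}

\begin{cor}
\label{cor:tight}
Mixtures of $K$ independent-utility models can be $\e$-learned in $\poly(K)\,n^{\co(\log(n/\e))}$ rounds. Moreover, for all sufficiently large $n$, if $n^8\le1/\e\le2^{\sqrt n}$ and $1/\e\le K\le\e^{-\co(1)}$, then
\[
 T^\star(n,K,\e)=n^{\Theta(\log(1/\e))}~.
\]
\end{cor}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper} with $\beta=1/3$ and Lemma~\ref{lem:dim}, halting the learner if it exceeds the stated number of rounds. For the lower bound, let $r=\lfloor\ln(1/\e)/(2\ln C)\rfloor$. For large $n$ we have $4\le r\le\sqrt n/2$ and $n\ge7r$. Also, $C^r\le\e^{-1/2}$ and $n^4\le\e^{-1/2}$. Theorem~\ref{th:lower} then gives $T^\star(n,K,\e)\ge(\sqrt n/41)^r=n^{\Omega(\log(1/\e))}$.
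\end{proof}

The superpolynomial cost comes from the randomness within the types. If each of the $K$ types is a deterministic ranking, then $d_\mu(\delta)\le K$ for every $\delta$, and Theorem~\ref{th:upper} gives a polynomial bound.

\section{Conclusions}
\label{s:concl}
We studied the problem of learning a mixture of logits on all slates, with no assumptions on its weights. Polynomially many observations suffice for a constant number of types. When the number of types and the inverse error are a sufficiently large polynomial in $n$, the sample complexity is $n^{\Theta(\log n)}$. The upper bound is attained by an algorithm that applies to every random utility model and does not know the number of types.

Three questions remain. Are $\poly(n,K)$ observations enough when $\e$ is constant? Can the bound of Theorem~\ref{th:few} be improved to $g(K)\,\poly(n/\e)$ for some function $g$? Can the bound of Corollary~\ref{cor:tight} be attained in quasipolynomial time?

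\appendix

\section{Lower bound for mixtures of logits}
\label{s:lb}
In this section we prove Theorem~\ref{th:lower}. Every item has nominal weight $3$, and the items of a hidden set receive random integer perturbations $\xi_j\ge-2$. Since $1/x=\int_0^1z^{x-1}\mathrm dz$, the effect of the perturbations on the choice probabilities is governed by the quantities $\E\prod_j(z^{\xi_j}-1)$. We need these to vanish identically in $z$ over a long range of orders. We first construct four perturbations whose generating polynomial has a prescribed root.

\begin{lemma}
\label{lem:gadget}
There are a constant $\gamma\in(0,1/16]$ and nonnegative integer random variables $J_1,J_2$ of mean at most $2$ with the following property. Let $(\zeta_1,\dots,\zeta_4)$ equal $(1,1,-2,J_1)$ or $(-1,-1,2,J_2)$ according to an independent fair coin. Then, for every $z\in(0,1)$, the polynomial
\[
 F_z(x)=\E\prod_{j=1}^4\big(1+x(z^{\zeta_j}-1)\big)
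\]
is divisible by $1-\gamma(z^2-1)x$.
\end{lemma}
\begin{proof}
Define $a(z)=(1+\gamma+\gamma z)^2(1-\gamma z^2)$ and $b(z)=(1-\gamma z-\gamma z^2)^2(1+\gamma)$, and consider the power series
\[
 T_1(z)=\frac{b(z)}{2-z}-\gamma(1+z)~,\qquad T_2(z)=\frac{a(z)}{2-z}-\gamma(1+z)~.
\]
The polynomials $a$ and $b$ have degree four. For $k\ge4$, the coefficients of $z^k$ in $T_1$ and $T_2$ are therefore $2^{-k-1}b(2)$ and $2^{-k-1}a(2)$. As $\gamma\to0$, we have $a(2),b(2)\to1$, and the coefficients with $k\le3$ tend to $2^{-k-1}$. Fix $\gamma\le1/16$ so small that, in both series, the coefficients lie in $(0,1)$, decrease, and sum to at most $2$. Define $J_l$ by letting $\P(J_l>k)$ be the coefficient of $z^k$ in $T_l$. Then $\E[J_l]\le2$ and $\E[z^{J_l}]-1=(z-1)T_l(z)$.

Put $u=\gamma(z^2-1)\ne0$. Direct expansion gives
\begin{align*}
 u+z-1&=(z-1)(1+\gamma+\gamma z)~,& u+z^{-1}-1&=(z^{-1}-1)(1-\gamma z-\gamma z^2)~,\\
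 u+z^{-2}-1&=(z^{-2}-1)(1-\gamma z^2)~,& u+z^2-1&=(z^2-1)(1+\gamma)~,\\
 u+\E[z^{J_1}]-1&=(z-1)\frac{b(z)}{2-z}~,& u+\E[z^{J_2}]-1&=(z-1)\frac{a(z)}{2-z}~.
\end{align*}
Hence
\[
 u^4F_z(1/u)=\E\prod_{j=1}^4(u+z^{\zeta_j}-1)
 =\frac{(z-1)a(z)b(z)}{2(2-z)}\Big[(z-1)^2(z^{-2}-1)+(z^{-1}-1)^2(z^2-1)\Big]~.
\]
The two terms in the bracket are $\pm(z-1)^2(1-z^2)/z^2$. Thus $1/u$ is a root of $F_z$.
\end{proof}

A geometric number of further perturbations equal to $2$, with mean $\gamma$, would multiply $F_z$ by $1/(1-\gamma(z^2-1)x)$ and leave a polynomial of degree at most three. The next lemma imitates the geometric distribution on a range of size $\co(r)$, except for a change in its $r$-th moment.

\begin{lemma}
\label{lem:count}
Let $q=\gamma/(1+\gamma)$ and $\omega=2^{-r-1}(1-q)q^r$. There is a random variable $N\in\{0,\dots,2r+1\}$ with $\E\binom Ns=\gamma^s$ for $0\le s<r$ and $\E\binom Nr=\gamma^r+\omega$.
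\end{lemma}
\begin{proof}
The geometric distribution $\pi_t=(1-q)q^t$ satisfies $\sum_{t\ge0}\pi_t\binom ts=\gamma^s$ for all $s$. Let $\ell_0,\dots,\ell_r$ be the Lagrange basis polynomials for the nodes $0,\dots,r$. For integers $t>r$ we have $|\ell_j(t)|=\binom tj\binom{t-j-1}{r-j}\le4^t$. Define
\[
 \pi'_j=\pi_j+\sum_{t\ge2r+2}\pi_t\ell_j(t)+\omega(-1)^{r-j}\binom rj\qquad\text{for }0\le j\le r~,
\]
and $\pi'_j=\pi_j$ for $r<j\le2r+1$. Since $q\le1/16$, we have $(4q)^2\le q$. The sum over $t$ is therefore at most $(1-q)(4q)^{2r+2}/(1-4q)\le\pi_r/2$ in absolute value. The last term is also at most $\pi_r/2$ in absolute value. Hence $\pi'_j\ge0$.

Moving the tail to the nodes with Lagrange weights preserves the expectation of every polynomial of degree at most $r$. The last term adds $\omega$ times the $r$-th finite difference at zero. For the polynomial $\binom ts$, this difference is $0$ if $s<r$ and $1$ if $s=r$. Thus $\pi'$ has total mass one and the stated moments.
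\end{proof}

Let $\rho=2r+5$, and draw $N$ independently of $(\zeta_1,\dots,\zeta_4)$. Form a list of length $\rho$ consisting of $\zeta_1,\dots,\zeta_4$, then $N$ copies of $2$, then zeros. Let $(\xi_1,\dots,\xi_\rho)$ be a uniformly random permutation of this list. This vector is exchangeable, and its negative entries always sum to $-2$. For $z\in(0,1)$ define
\[
 I_s(z)=\E\prod_{j=1}^s(z^{\xi_j}-1)~.
\]

\begin{lemma}
\label{lem:inter}
Let $r\ge4$. Then $I_s\equiv0$ for $4\le s<r$, and $I_r(z)=\omega(z^2-1)^r/\binom\rho r$. Moreover, $|I_s(z)|\le2^sz^{-2}(1-z)^s$ for all $s\le\rho$.
\end{lemma}
\begin{proof}
By exchangeability and independence,
\[
 \sum_{s=0}^\rho\binom\rho sI_s(z)x^s=\E\prod_{j=1}^\rho\big(1+x(z^{\xi_j}-1)\big)=F_z(x)\,\E\big[(1+x(z^2-1))^N\big]~.
\]
By Lemma~\ref{lem:count}, the last expectation agrees modulo $x^{r+1}$ with the formal power series
\[
 \frac1{1-\gamma(z^2-1)x}+\omega(z^2-1)^rx^r~.
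\]
By Lemma~\ref{lem:gadget}, the product of $F_z$ with the first term is a polynomial of degree at most three. Since $F_z(0)=1$, comparing coefficients proves the first two claims.

For the last claim, every integer $k$ satisfies $|z^k-1|\le z^{\min\{k,0\}}|k|(1-z)$. Therefore $|I_s(z)|\le z^{-2}(1-z)^s\,\E\prod_{j\le s}|\xi_j|$. Condition on the coin, on $N$ and on the permutation. Then every $|\xi_j|$ is at most $2$, except for one entry whose mean is at most $2$. The expectation is thus at most $2^s$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $B\subseteq[n]$ with $|B|\le\rho$, let $L_B$ be the mixture of logits in which the items of $B$ have weights $3+\xi_1,\dots,3+\xi_{|B|}$ and all other items have weight $3$. All weights are at least $1$. By exchangeability, the order of the items of $B$ is irrelevant. For now these mixtures have countably many types; we reduce their number at the end. Define the signed mixtures
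\[
 \Lambda_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}L_B~,\qquad\text{so that}\qquad L_H=\sum_{A\subseteq H}\Lambda_A~.
\]

\emph{The instances.} Let $\mu_0$ be the uniform mixture of the $L_B$ with $|B|\le3$. It is invariant under permutations of the items, so its choices are uniform on every slate. Let $\kappa=(n\rho)^{-3}$. For each $H\subseteq[n]$ of size $\rho$, set
\[
 \mu_H=\mu_0+\kappa\Big(L_H-\sum_{A\subseteq H,\,|A|\le3}\Lambda_A\Big)=\mu_0+\kappa\sum_{A\subseteq H,\,|A|\ge4}\Lambda_A~.
\]
Each $L_B$ with $|B|\le3$ has coefficient at least $n^{-3}$ in $\mu_0$. The subtracted sum has at most $\rho^3$ terms, so it changes this coefficient by at most $\kappa\rho^3=n^{-3}$. Also, $\Lambda_A$ has total mass zero for $A\ne\varnothing$. Hence $\mu_H$ is a mixture of logits with nonnegative probabilities summing to one.

\emph{The effect of one interaction.} Fix a slate $S$ of size $m$ and a set $A$ of size $s\in[\rho]$. If some $j\in A$ is not in $S$, then $L_B(\cdot\mid S)=L_{B\cup\{j\}}(\cdot\mid S)$ for all $B\subseteq A\setminus\{j\}$, and so $\Lambda_A(\cdot\mid S)=0$. Suppose now that $A\subseteq S$. For $i\in S\setminus A$ and $B\subseteq A$,
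\[
 L_B(i\mid S)=\E\Big[\frac3{3m+\xi_1+\dots+\xi_{|B|}}\Big]=3\int_0^1z^{3m-1}\,\E\big[z^{\xi_1+\dots+\xi_{|B|}}\big]\mathrm dz~.
\]
Taking the alternating sum over $B$ gives
\begin{equation}
\label{eq:lambda}
 \Lambda_A(i\mid S)=\lambda_{s,m}\qquad\text{where}\qquad\lambda_{s,m}=3\int_0^1z^{3m-1}I_s(z)\,\mathrm dz~.
\end{equation}
The entries of $\Lambda_A(\cdot\mid S)$ sum to zero, and by exchangeability those indexed by $A$ are all equal. It follows that $\frac12\|\Lambda_A(\cdot\mid S)\|_1=(m-s)|\lambda_{s,m}|$, including when $A=S$. By Lemma~\ref{lem:inter}, this is zero for $4\le s<r$. For every $s$, the same lemma gives
\begin{equation}
\label{eq:decay}
 (m-s)|\lambda_{s,m}|\le3m\,2^s\int_0^1z^{3m-3}(1-z)^s\mathrm dz=\frac{3m\,2^s}{(3m-2)\binom{3m-2+s}s}\le\frac{3\cdot2^s}{\binom ms}~.
\end{equation}

\emph{Every slate is uninformative on average.} A fixed set of size $s$ lies in a uniformly random $H$ with probability $\binom\rho s/\binom ns$. Since $n\ge7r\ge2\rho$, we have $\binom ns\ge\binom nr$ for $r\le s\le\rho$. Summing \eqref{eq:decay} over the $\binom ms$ subsets of $S$ of each size $s\ge r$ yields
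\begin{equation}
\label{eq:avg}
 \E_H\big[\tv_S(\mu_H,\mu_0)\big]\le\kappa\sum_{s=r}^\rho3\cdot2^s\frac{\binom\rho s}{\binom ns}\le\frac{3^{\rho+1}}{\binom nr}~.
\end{equation}

\emph{Every $\mu_H$ is far from $\mu_0$.} Let $S=A\cup\{i\}$, where $A\subseteq H$ has size $r$ and $i\notin H$. The only term of $\mu_H-\mu_0$ that is nonzero on $S$ is $\kappa\Lambda_A$. By \eqref{eq:lambda} and Lemma~\ref{lem:inter}, restricting the integral to $[\frac12,\frac34]$,
\[
 \dist(\mu_H,\mu_0)\ge\frac{3\kappa\omega}{\binom\rho r}\int_0^1z^{3r+2}(1-z^2)^r\mathrm dz\ge\frac{\omega}{n^3\rho^32^\rho}\,2^{-3r-4}\Big(\frac7{16}\Big)^r~.
\]
Recall that $\rho=2r+5$ and $\omega\ge(q/2)^r/4$, where $q$ is an absolute constant. If $C$ is large enough, the right-hand side exceeds $2C^{-r}n^{-3}\ge2\e$.

\emph{The number of types.} Fix $B$ and $S$, and condition on the coin, on $N$ and on the permutation. Each choice probability of $L_B$ on $S$ is then an affine function of $1/(v+J_l)$, where $v\in[5n]$ is the total weight of $S$ when $J_l$ is set to zero. Hence the choice probabilities of all our models depend on the law of $J_l$ only through the mean of the vector $\big(1/(v+J_l)\big)_{v\in[5n]}$. The mean of a bounded random vector in $\mathbb R^{5n}$ lies in the convex hull of its range. By Carath\'eodory's theorem, we can therefore replace the law of each $J_l$ by one with at most $5n+1$ atoms, without changing any choice probability.

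After this replacement, all perturbations lie in $\{-2,\dots,2\}$, except possibly one, which takes at most $2(5n+1)\le12n$ values. So $L_B$ has at most $5^{|B|}(1+12n|B|)$ types. Both $\mu_0$ and $\mu_H$ then have at most
\[
 125n^3(1+36n)+5^\rho(1+12n\rho)\le C^rn^4\le K
\]
types, provided $C$ is large enough.

Finally, Lemma~\ref{lem:test} and \eqref{eq:avg} give $T^\star(n,K,\e)\ge\binom nr3^{-2r-7}\ge(n/(81r))^r$, where we used $\binom nr\ge(n/r)^r$ and $2r+7\le4r$.
\end{proof}

\section{Approximate dimension of a mixture}
\label{s:dim}
In this section we prove Lemma~\ref{lem:dim}. Given the type and the utility of item $i$, the rivals beat $i$ independently. If many of them are expected to do so, then $\phi_R$ is close to zero. Otherwise, a truncated inclusion-exclusion formula is accurate. We show that a single partition into $Kn$ cells tells these two cases apart for all $R$ at once.

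\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Fix $i$ and let $X_j=\Ind{U_j>U_i}$ for $j\ne i$. Given that the type is $k$ and $U_i=u$, the $X_j$ are independent, with means $x_{k,j}(u)$ that are nonincreasing in $u$. Define
\[
 W_{k,R}(u)=\sum_{j\in R}x_{k,j}(u)\qquad\text{and}\qquad W_k=W_{k,[n]\setminus\{i\}}~.
\]
Partition the pairs $(k,u)$ into at most $Kn$ cells according to $k$ and $\lfloor W_k(u)\rfloor\in\{0,\dots,n-1\}$. If $(k,u)$ and $(k,u')$ are in the same cell and $u<u'$, then every $R$ satisfies
\begin{equation}
\label{eq:cell}
 0\le W_{k,R}(u)-W_{k,R}(u')\le W_k(u)-W_k(u')<1~.
\end{equation}
Let $D=\lceil13\ln(1/\delta)\rceil+5$. Let $V$ be the span of all products of a cell indicator with at most $D$ of the $X_j$. Then $\dim V\le Kn^{D+1}$.

Fix $R$, and put $Z=\sum_{j\in R}X_j$ and $M=2\ln(1/\delta)$. Note that $\phi_R=\Ind{Z=0}$. We define an approximation $g\in V$ cell by cell.

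On a cell where $W_{k,R}\ge M$ throughout, set $g=0$. Then
\[
 \E\big[(\phi_R-g)^2\mid k,u\big]=\prod_{j\in R}\big(1-x_{k,j}(u)\big)\le e^{-M}=\delta^2~.
\]

On any other cell, \eqref{eq:cell} gives $W_{k,R}\le M+1$ throughout. There we set $g=\sum_{t=0}^D(-1)^t\binom Zt$, a polynomial of degree at most $D$ in the $X_j$. If $Z=0$ then $g=\phi_R$. If $Z\ge1$ then $|g|=\binom{Z-1}D$. In both cases $|\phi_R-g|\le\binom Z{D+1}\le3^Z2^{-(D+1)}$. Since $\E[9^Z\mid k,u]\le e^{8W_{k,R}(u)}$,
\[
 \E\big[(\phi_R-g)^2\mid k,u\big]\le e^{8(M+1)}4^{-(D+1)}=e^8\delta^{-16}4^{-(D+1)}\le\delta^2~.
\]
The last step uses $D+1\ge13\ln(1/\delta)+6$, together with $13\ln4>18$ and $6\ln4>8$. Averaging over $k$ and $u$ gives $\|\phi_R-g\|_\mu\le\delta$.
\end{proof}

\end{document}
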